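# Solving the generalized HLCP under a global Polyak–Łojasiewicz inequality is CLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider generalized horizontal linear complementarity problems whose Fischer–Burmeister merit function satisfies a Polyak–Łojasiewicz inequality on the whole space, for the given right-hand side and with a constant written in binary. Such a problem has no spurious stationary points, admits a global error bound, and has a nonempty contractible solution set. We prove that finding a solution is nevertheless CLS-complete, even with three fewer equations than complementary pairs and with all solutions regular. Every instance produced by the reduction satisfies the inequality. We also obtain CLS-hardness of minimizing a coercive Polyak–Łojasiewicz function of three variables, and of solving one equation in four unknowns whose gradient is bounded away from zero. In all these results the constants are allowed to be exponentially small.

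*MSC:* 90C33; 68Q17; 65H10

*Keywords:* Generalized horizontal linear complementarity problem; Row P-property; Merit function; Polyak–Łojasiewicz inequality; CLS-completeness

## 1. Introduction

Given $A,B\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$, the generalized horizontal linear complementarity problem asks for $w=(x,y)\in\mathbb R^{2n}$ with
$$Ax-By=q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0.\tag{1}$$
Using the Fischer–Burmeister function $\psi(a,b)=a+b-\sqrt{a^2+b^2}$, put
$$F(w)=\big(Ax-By-q,\ \psi(x_1,y_1),\dots,\psi(x_n,y_n)\big),\qquad r(w)=\tfrac12\|F(w)\|^2.$$
The solutions of (1) are the zeros of the merit function $r$.

Xiu and Zhang [19] introduced row $P_0$- and row P-properties for rectangular pairs. Extending a theorem of Facchinei and Soares [6], they showed that the row $P_0$-property makes every stationary point of $r$ a global minimizer. They designed a smoothing Gauss–Newton method for $m\ge n$, left the case $m<n$ to other methods, and asked about global error bounds. These results raise a basic question: does a merit function with no spurious stationary points and a global error bound make (1) easier to solve?

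Both properties follow from the Polyak–Łojasiewicz (PL) inequality [14,16]
$$\|\nabla r(w)\|\ge\gamma\|F(w)\|\qquad\text{for all }w\in\mathbb R^{2n}.\tag{2}$$
Under (2), gradient descent converges linearly from every starting point. Its iteration bound depends polynomially on $1/\gamma$, however, while the input length involves only $\log(1/\gamma)$. A similar dependence on a condition measure appears in recent algorithms for square problems [5,15]. Yue, Fang and Lin [20] proved an oracle lower bound for general PL functions, which does not apply to explicitly given instances of (1).

The natural complexity class for this question is CLS, introduced by Daskalakis and Papadimitriou [4]. Fearnley, Goldberg, Hollender and Savani [7] proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, and that finding an approximate Karush–Kuhn–Tucker (KKT) point of an arbitrary smooth function on a box is CLS-complete. Their construction, like that of Hubáček and Yogev [13], draws the paths of a graph in a landscape. In general it has many separate stationary points, whereas (2) forces the stationary points to form a connected set.

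Restricting the graph to a single path avoids separate wells, but gives hardness only for problems with unique solutions [8,9]. The corresponding class UEOPL, which contains the P-matrix LCP [8], is strictly smaller than CLS in the black-box model [11].

We prove that (1) remains CLS-complete under (2). Thus solving it is as hard as finding a KKT point of an arbitrary smooth function on a box. The main step joins the exponentially many solutions of a graph problem into one contractible set, every point of which still reveals a solution.

Section 2 relates (2) to the row P-property. Section 3 constructs the landscape. Section 4 proves the completeness theorem and its versions in three and four variables. Section 5 states what remains open.

We write $\|\cdot\|$ for the Euclidean norm and $z^+=\max\{z,0\}$. In complexity statements all data, including $\gamma$, are rational numbers written in binary. A problem with a promise is called CLS-complete if it reduces in polynomial time to a problem in CLS, and every problem in CLS reduces to it by a polynomial-time map whose outputs all satisfy the promise.

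## 2. The PL-property and its characterization

The function $\psi^2$ is homogeneous of degree two and smooth away from the origin. Hence $\nabla r$ is globally Lipschitz. It is given by
$$\nabla r=Q^TF,\qquad Q=\begin{bmatrix}A&-B\\D&\bar D\end{bmatrix},\qquad D=\operatorname{diag}(d_i),\quad \bar D=\operatorname{diag}(\bar d_i),\tag{3}$$
where $(d_i,\bar d_i)=\nabla\psi(x_i,y_i)$, with the convention $\nabla\psi(0,0)=(1,1)$. We have
$$0\le d_i,\bar d_i\le2,\qquad d_i+\bar d_i\ge\tfrac12,\qquad |\min\{a,b\}|\le2|\psi(a,b)|.\tag{4}$$
The last bound follows from $|\psi(a,b)|\ge(2-\sqrt2)|\min\{a,b\}|$; see [18].

**Definition 1.** The triple $(A,B,q)$ has the *PL-property* with constant $\gamma>0$ if (2) holds. A solution $(x,y)$ is *regular* if $Q$ has full row rank for all nonnegative diagonal $D,\bar D$ such that $D+\bar D$ is nonsingular and $Dx=\bar Dy=0$.

At a regular solution, every matrix in Clarke's generalized Jacobian of $F$ has full row rank. In the terminology of [19], the row P-property together with $\operatorname{rank}[A,-B]=m$ means that
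$$(A^T\lambda)_i(B^T\lambda)_i\le0\ \text{ for all }i\quad\Longrightarrow\quad\lambda=0.\tag{5}$$
The PL-property is a version of (5) for a single right-hand side, in the following sense.

**Proposition 2.** *Condition (5) holds if and only if there is one constant $\gamma>0$ with which $(A,B,q)$ has the PL-property for every $q$.*

**Proof.** Assume (5), and let $D,\bar D$ satisfy (4). If $Q^T(\lambda,\mu)=0$, then $(A^T\lambda)_i(B^T\lambda)_i=-d_i\bar d_i\mu_i^2\le0$. Hence $\lambda=0$, and then $\mu=0$. These matrices $Q$ form a compact set, so (2) follows from (3).

Conversely, let $\lambda\ne0$ violate (5). On each of the two arcs of the unit circle joining $(1,0)$ to $(0,1)$, the gradient of $\psi$ moves from $(0,1)$ to $(1,0)$ within the nonnegative quadrant. The function $\psi$ is positive inside one arc and negative inside the other. By homogeneity, the range of $\psi\nabla\psi$ is dense in $\{(a,b):ab\ge0\}$.

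We can therefore make $(\psi\nabla\psi)(x_i,y_i)$ arbitrarily close to $(-(A^T\lambda)_i,(B^T\lambda)_i)$ for all $i$. For $q=Ax-By-\lambda$, the gradient $\nabla r(w)$ is then arbitrarily small, while $\|F(w)\|\ge\|\lambda\|$. □

The next statement uses the classical gradient-flow argument of [14,16].

**Proposition 3.** *Under (2), the solution set $S$ is nonempty and contractible, contains all stationary points of $r$, and satisfies $\operatorname{dist}(w,S)\le\|F(w)\|/\gamma$ for all $w$.*

**Proof.** Along $\dot w=-\nabla r(w)$, as long as $F\neq0$,
$$\frac{d}{dt}\|F\|=-\frac{\|\nabla r\|^2}{\|F\|}\le-\gamma\|\dot w\|\le-\gamma^2\|F\|.$$
The length of the trajectory after time $t$ is therefore at most $e^{-\gamma^2t}\|F(w(0))\|/\gamma$. So the flow converges, uniformly on bounded sets, to a continuous retraction of $\mathbb R^{2n}$ onto $S$. This gives contractibility and the error bound. The assertion on stationary points is immediate from (2). □

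**Remark.** If $m=n$, a regular solution is isolated by Clarke's inverse function theorem [3]. Under (2) it is then the only solution. Our construction uses the extra freedom available when $m<n$.

## 3. A landscape without stationary points

We reduce from the following form of End-of-Potential-Line.

**EOPL.** A directed graph on $\{0,\dots,N-1\}$ has in-degrees and out-degrees at most one, and every edge leads to a larger number. Boolean circuits compute predecessors and successors. A *source* has only an outgoing edge, and a *sink* has only an incoming edge. Vertex $0$ is a source. Find a sink or a source other than $0$.

Göös et al. [10] proved that End-of-Potential-Line is complete for $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$. To obtain the form above from the definition in [8], keep the edges on which the two circuits agree and the potential increases. Then number each vertex by its potential followed by its name, leaving unused numbers isolated. If $0$ loses its edge, it is already a solution.

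We first replace the paths by disjoint curves in the plane. As in [2], crossings are removed by letting paths exchange their continuations. Put
$$R=20N,\qquad H=R+40N^2,\qquad K=4H,\qquad \varepsilon=\frac1{100H}.$$

**Lemma 4.** *There are 1-Lipschitz functions $\pi_1<\pi_2<\cdots$ from $\mathbb R$ to $[0,R-20]$, as many as there are sources, such that:*

(i) *$\pi_{k+1}-\pi_k\ge20$;*

(ii) *on $(-\infty,R]$ they are constant and their values are $20$ times the sources, so $\pi_1=0$ there;*

(iii) *on $[H,\infty)$ they are constant and their values are $20$ times the sinks;*

(iv) *the set $\Lambda=\{(\pi_k(j),j):k\ge1,\ j\in\mathbb Z,\ |j|\le3H\}$ lies in $\mathbb Z^2$, and membership in it is decidable in polynomial time.*

**Proof.** For $0\le j\le N$, let $\Omega_j$ consist of the sinks below $j$ and of the vertices $i\ge j$ that are sources or have a predecessor below $j$. Then $\Omega_0$ is the set of sources and $\Omega_N$ is the set of sinks. Regard these sets as arrays of $N$ occupied or empty cells.

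If $j$ has no successor, then $\Omega_{j+1}=\Omega_j$. If $j$ has successor $j'$, then $\Omega_{j+1}$ arises by exchanging cells $j$ and $j'$. Perform this exchange by adjacent swaps: carry the content of cell $j$ up to $j'$, and then carry the old content of $j'$ down to $j$. Add idle steps so that every stage has $2N$ steps.

We obtain $2N^2+1$ arrays. Each is an explicit permutation of some $\Omega_j$, so any entry of any array is computable in polynomial time. In one step, either nothing changes or one occupied cell moves to an empty neighbour.

Define $\pi_k(R+20i)$ to be $20$ times the position of the $k$th occupied cell after $i$ steps. Interpolate linearly and extend by constants. Properties (i)–(iii) follow. Membership in $\Lambda$ is determined by a bounded number of cells in two consecutive arrays. □

We describe piecewise affine functions by *linear circuits*. A circuit with input $\xi$ has gates and output
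$$z_i=\alpha_i^T\xi+\sum_{j<i}\beta_{ij}z_j^++c_i\quad(1\le i\le\ell),\qquad f=\alpha_0^T\xi+\sum_{j\le\ell}\beta_{0j}z_j^++c_0.\tag{6}$$
Its homogenization $\hat f(\xi,s)$ is obtained by replacing each $c_i$ by $c_is$. Thus $\hat f(\xi,s)=sf(\xi/s)$ for $s>0$.

For $\theta\in[0,1]^\ell$, replacing each $z_j^+$ by $\theta_jz_j$ turns $\hat f$ into a linear form $G(\theta)^T\xi+c(\theta)s$. Call $\theta$ *admissible* at $(\xi,s)$ if $\theta_j=1$ whenever $z_j>0$ and $\theta_j=0$ whenever $z_j<0$. For admissible $\theta$,
$$\hat f(\xi,s)=G(\theta)^T\xi+c(\theta)s.\tag{7}$$

The vectors $G(\theta)$ with $\theta$ admissible are the *formal gradients* at $(\xi,s)$; compare [1]. A *descent direction* is a vector $v$ with $G(\theta)^Tv<0$ for all of them. If $s$ is not mentioned, it equals $1$. Clarke's generalized gradient lies in the convex hull of the formal gradients, since these include the gradients of all adjacent full-dimensional affine pieces.

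We implement $\max\{a,b\}$ as $b+(a-b)^+$, and obtain minima and absolute values from it. A formal gradient of a maximum or minimum is then a convex combination of formal gradients of the arguments attaining its value. Write $\|(u,h)\|_*=|u|+2|h|$.

**Lemma 5.** *Let $\Lambda'$ be a subset of a given box in $\mathbb Z^2$, described by a Boolean circuit. One can construct in polynomial time a linear circuit for*
$$\xi\mapsto\min\Big\{6,\ \min_{b\in\Lambda'}\|\xi-b\|_*\Big\}.$$
*Wherever its value is below $6$, each formal gradient is a convex combination of subgradients of the functions $\|\cdot-b\|_*$ with $b$ nearest to $\xi$.*

**Proof.** Treat each residue class of $\mathbb Z^2$ modulo $24$ separately. After translating and dividing by $24$, each coordinate of the relevant class points lies in a set $P_k=\{i+\frac12:0\le i<2^k\}$, with $k$ polynomially bounded. Starting from the transformed input coordinate $t_k$, compute
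$$t_j=|t_{j+1}-2^j|,\qquad j=k-1,\dots,0.$$
By symmetry, $\operatorname{dist}(t_j,P_j)$ does not depend on $j$, so it equals $|t_0-\frac12|$. Doing this for both coordinates computes the $\|\cdot\|_*$-distance $\rho$ from $\xi$ to the corresponding grid of class points.

Suppose $\rho<6$. Then $\operatorname{dist}(t_j,P_j)<\frac14$, so $|t_{j+1}-2^j|>\frac14$ for all $j$. The numbers
$$\min\big\{1,\ (\tfrac12+2(t_{j+1}-2^j))^+\big\}$$
are therefore bits with zero formal gradient. They record the signs of all folds and determine the nearest class point $b$.

Simulating Boolean gates by $\min$, $\max$ and $1-z$, compute from these bits the indicator $\chi$ of $b\in\Lambda'$. Its formal gradient is zero. No fold is at its kink, so the formal gradients of $\rho$ are subgradients of $\|\cdot-b\|_*$.

The term $\max\{\rho,6(1-\chi)\}$ equals $\rho$ if $\rho<6$ and $b\in\Lambda'$. In all other cases it is at least $6$. Take the minimum of $6$ and these $24^2$ terms. □

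Let $\delta(u,h)$ be this circuit for $\Lambda'=\Lambda$. Lemma 5 also gives a circuit for
$$\delta_1(a)=\min\big\{6,\ \min\{|a-20i|:i\ne0\text{ is a source}\}\big\},$$
where an empty minimum is $+\infty$.

**Lemma 6.** *Let $|h|<2H+1$. Then $\delta(\pi_k(h),h)\le\frac32$ for all $k$. If $\delta(u,h)<4$, there is a unique $k$ with $|u-\pi_k(h)|<4$. If moreover $\delta(u,h)>3$, every formal gradient of $\delta$ has the form $(\omega,\zeta)$, where $\omega=\operatorname{sign}(u-\pi_k(h))\in\{-1,1\}$ and $|\zeta|\le2$.*

**Proof.** Put $\Delta=|u-\pi_k(h)|$. Since $\pi_k$ is 1-Lipschitz,
$$\Delta+|h-j|\le\|(u,h)-(\pi_k(j),j)\|_*\le\Delta+3|h-j|.$$
Taking $j$ nearest to $h$ gives $\delta\le\Delta+\frac32$. If $\delta<4$, the lower bound and Lemma 4(i) show that all nearest points lie on one curve, for which $\Delta<4$.

If also $\delta>3$, then $\Delta>\frac32$, and every nearest point has $|h-j|\le\delta-\Delta\le\frac32$. Hence $u-\pi_k(j)$ has the same nonzero sign as $u-\pi_k(h)$. Now apply Lemma 5. □

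**Construction (I).** For $p=(u,h,a)\in\mathbb R^3$, define
$$\begin{aligned}
T&=K(\delta(u,h)-3),\\
U&=\min\{|u-a|,\ R(u-10)\}-4h,\\
V&=\varepsilon(|u|-4h+4H+1)+\delta_1(a)-6,\\
Z&=K\max\{|u|-R,\ |a|-R,\ |h|-2H\},
\end{aligned}$$
and
$$W=\max\{T,U\},\qquad g_0=\max\{V,\ \min\{h,W\}\},\qquad g=\max\{g_0,Z\}-\varepsilon.$$

**Remark.** The term $T$ cuts a trench along each curve into the slope $h$. The floor $V$ of the trenches descends towards the sinks. At each source other than $0$, the term $U$ places a barrier across the trench. For fixed $a$, the top of this barrier is a saddle. The variable $a$ removes that saddle, because moving $a$ towards the source lowers the barrier. Once $a$ has reached the source, it records a solution of EOPL. The floor can then be lowered everywhere, which joins this trench to the trench of $0$ inside the set $\{g\le0\}$.

**Theorem 7.** *The circuit $g$ is computable in polynomial time and has the following properties.*

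(a) *If $g(p)\le0$, rounding $u/20$ or $a/20$ gives a solution of the EOPL instance.*

(b) *If $g(p)>-\varepsilon$, then $g$ has a descent direction at $p$.*

**Proof.** Computability follows from Lemmas 4 and 5. Let
$$\mathcal B=\{p:\ |u|<R+1,\ |a|<R+1,\ |h|<2H+1\}.$$

(a) Since $Z\le\varepsilon$, we have $p\in\mathcal B$. If $\delta_1(a)<6$, then $a/20$ rounds to a source other than $0$. Otherwise $V\le\varepsilon$ gives $h\ge H$. From $\min\{h,W\}\le\varepsilon$ we then obtain $T\le\varepsilon$, so $\delta<4$. By Lemmas 6 and 4(iii), $u/20$ rounds to a sink.

(b) Put $c=g(p)+\varepsilon>0$. If $Z>g_0$, then $-p$ is a descent direction. Assume from now on that $Z\le g_0=c$.

We claim that $p\in\mathcal B$. Otherwise $e=Z/K\ge1$, and the definitions give $4He\le g_0\le\max\{V,h\}\le2H+e$, which is impossible. On $\mathcal B$ we have
$$c<K,\qquad V<\tfrac15+\delta_1(a)-6\le\tfrac15,\tag{8}$$
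and
$$U>0\ \Rightarrow\ h<R,\qquad\qquad V>0\ \Rightarrow\ h<2H.\tag{9}$$

Call $V$ *active* if $V=c$, and call $h$ active if $h=c\le W$. Call $T$, respectively $U$, active if it equals $W$ and $W=c\le h$. Each formal gradient of $g_0$ is a convex combination of formal gradients of active terms. We record three facts.

* If $T$ or $U$ is active, then $T\le c<K$. By Lemma 6, $|u-\pi_k(h)|<4$ for a unique $k$. In particular, $|u|<R$.
* If $T$ is active, then $3<\delta<4$. Its formal gradients are $K(\omega,\zeta,0)$, with a fixed sign $\omega$ and $|\zeta|\le2$. We put $\omega=0$ when $T$ is inactive.
* If $U$ is active, then $0<h<R$. We cannot have $k=1$, because $|u|<4$ would give $U<0$. Thus $u>16$, and $R(u-10)>|u-a|$. So $U$ has the formal gradients of $|u-a|-4h$.

We now find a direction $v$ along which all active terms strictly decrease.

*Case 1: $h$ is inactive.* If only $T$ is active, take $v=(-\omega,0,0)$. Otherwise take $v=(-3\omega,1,0)$. Along this direction, the formal derivatives of $T$, $U$ and $V$, when active, are at most $K(-3+2)$, $3-4$ and $\varepsilon(3-4)$, respectively.

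*Case 2: $h$ and $V$ are active.* Here $0<h=c<\frac15$. We have $u\ne0$, since $u=0$ would give $T<0$ and $U<0$, contrary to $W\ge c$.

Suppose that $T$ or $U$ is active. Then $u$ is within distance $4$ of $20i$ for a source $i$. If $i\ne0$, the inequality $U\le c$ gives $|u-a|\le5c<1$. Hence $\delta_1(a)<5$, and (8) yields $V<0$, a contradiction. Therefore $i=0$, the term $U$ is inactive, and $\omega=\operatorname{sign}u$.

Take $v=(-5\operatorname{sign}u,-1,0)$. The formal derivatives of $h$ and $V$ are $-1$ and $-\varepsilon$. That of $T$, if active, is at most $-3K$.

*Case 3: $h$ is active and $V$ is inactive.* If $U$ is active, then $|u-a|=5c>0$, and we put $\omega'=\operatorname{sign}(u-a)$. Otherwise put $\omega'=0$. Take $v=(-3\omega,-1,8\omega')$. The formal derivatives of $h$, $T$ and $U$, when active, are at most $-1$, $K(-3+2)$ and $3-8+4$.

This proves (b) when $Z<c$. Suppose finally that $Z=c$. A coordinate attaining the maximum in $Z$ satisfies $|u|>R$, $|a|>R$ or $|h|>2H$. The chosen direction does not increase the absolute value of such a coordinate:

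* it changes $u$ only when $|u|<R$, or towards zero;
* it changes $a$ only towards $u$, and only when $|u|<R$;
* it increases $h$ only when $h<2H$, by (9), and decreases $h$ only when $h>0$.

The formal gradients form a compact set. Hence $v-\mu p$ is a descent direction for both $g_0$ and $Z$ when $\mu>0$ is small. □

One more variable removes the remaining stationary points. Call a circuit *regular* if it has a descent direction at every $(\xi,s)\ne0$ with $s\ge0$. Let $C\ge1$ bound $|c(\theta)|$ for the circuit $g$ over all $\theta\in[0,1]^\ell$. Such a bound is obtained by taking absolute values of the coefficients in (6). Define
$$f(p,t)=\hat g(p,\tau)+C(\tau-t),\qquad \tau=t+(1-t)^+.\tag{10}$$

**Theorem 8.** *The circuit $f:\mathbb R^4\to\mathbb R$ is regular. In particular, $f$ has no stationary point in the sense of Clarke. Every point with $f\le0$ yields a solution of the EOPL instance.*

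**Proof.** Since $\tau\ge\max\{t,1\}$, the inequality $f\le0$ implies $g(p/\tau)\le0$. The last assertion follows from Theorem 7(a).

In the homogenized circuit, $\tau=t+(s-t)^+\ge0$. Let $\theta_0$ be the slope assigned to this new gate. The formal gradients of $f$ have the form
$$\big(G(\theta),\ (1-\theta_0)c(\theta)-C\theta_0\big),$$
where $G$ and $c$ belong to $g$, and $\theta$ is admissible at $(p,\tau)$.

If $\tau>0$ and $g(p/\tau)\ge0$, use the direction $(v,0)$, with $v$ from Theorem 7(b). If $\tau>0$ and $g(p/\tau)<0$, use $(p,\tau)$. By (7), the formal derivative along it is
$$\hat g(p,\tau)-\tau\theta_0(c(\theta)+C)<0.$$

If $\tau=0$ and $p\ne0$, then (7) gives $G(\theta)^Tp=\hat g(p,0)\ge K\|p\|_\infty>0$, so $(-p,0)$ is a descent direction. If $\tau=0$ and $p=0$, then $s=0$ and $t<0$. Hence $\theta_0=1$, and $(0,1)$ is a descent direction. □

## 4. Complexity analysis

We use the standard complementarity form of a piecewise affine equation; see [12]. For a circuit (6) with $k\le4$ inputs, put $n=\ell+k$ and $\xi_j=x_{\ell+j}-y_{\ell+j}$. Define
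$$\begin{aligned}
e_i(w,s)&=x_i-y_i-\alpha_i^T\xi-\sum_{j<i}\beta_{ij}x_j-c_is\qquad(1\le i\le\ell),\\
\phi(w,s)&=\alpha_0^T\xi+\sum_{j\le\ell}\beta_{0j}x_j+c_0s.
\end{aligned}$$

For a partition $I_+,I_-,I_0$ of $\{1,\dots,n\}$, a *pattern system* consists of
$$e_i(w,s)=0\ \ (i\le\ell),\qquad w\ge0,\quad s\ge0,\qquad x_i=0\ \ (i\notin I_+),\qquad y_i=0\ \ (i\notin I_-),$$
one equation setting a chosen coordinate of $(w,s)$ equal to $1$, and possibly the inequality $\phi(w,s)\ge-\varepsilon/2$.

A solution of a pattern system evaluates the homogenized circuit at $(\xi,s)$, with $x_i=z_i^+$ for $i\le\ell$. This point is nonzero, since $(\xi,s)=0$ would force $w=0$. Every $\theta\in[0,1]^\ell$ that equals $1$ on $I_+$ and $0$ on $I_-$ is admissible there.

**Lemma 9.** *Given the circuit and $\varepsilon$, one can compute in polynomial time rationals $\sigma,\kappa\in(0,1)$ such that:*

(i) *at any point with a descent direction, all formal gradients have norm at least $\sigma$;*

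(ii) *a pattern system is solvable whenever its constraints can be satisfied with errors at most $\kappa$.*

**Proof.** (i) The map $G$ is affine in each $\theta_j$ separately, and the admissible slopes form a face of the cube. The formal gradients therefore lie in the convex hull of the vectors $G(\theta)$ with $\theta\in\{0,1\}^\ell$ admissible. These are rational vectors of polynomial bit length, and their hull misses the origin.

The point of this hull nearest to the origin is the orthogonal projection of the origin onto the affine span of at most five of these vectors. By Cramer's rule it has polynomial bit length. This gives a computable lower bound on its norm.

(ii) The least possible maximal error is the value of a rational linear program of polynomial size. By the standard size bounds [17], it is either zero or greater than a computable number $\kappa>0$ of polynomial bit length. □

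**Lemma 10.** *Given a regular circuit $f$ with four inputs, one can compute in polynomial time rationals $\eta,\gamma>0$ such that the instance of (1) with equations*
$$e_i(w,1)=0\quad(1\le i\le\ell),\qquad \eta\phi(w,1)=0\tag{11}$$
*has the PL-property with constant $\gamma$. It has $m=n-3$, and each of its solutions is regular and satisfies $f(\xi)=0$.*

**Proof.** We have $m=\ell+1$ and $n=\ell+4$. At a solution, $x_i=z_i^+$ for all gates, so $f(\xi)=0$.

Reorder the residual as $F=(E,\eta\phi)$, where $E$ contains the $e_i$ and all Fischer–Burmeister terms. Let $J$ consist of the corresponding rows of $Q$. Then
$$\nabla r=J^TE+\eta^2\phi\nabla\phi.\tag{12}$$

Put $\theta_i=\bar d_i/(d_i+\bar d_i)$. The equation $d_i\Delta x_i+\bar d_i\Delta y_i=b_i$ is equivalent to
$$\Delta x_i=\theta_i(\Delta x_i-\Delta y_i)+\frac{b_i}{d_i+\bar d_i}.$$
Thus the system $J\Delta w=b$, $\Delta\xi=v$ can be solved for any $b$ and $v$ by forward substitution, starting with the input pairs. For $b=0$, its solution satisfies
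$$\nabla\phi^T\Delta w=G(\theta)^Tv.\tag{13}$$

By (4), we can compute a number $M\ge1$ of polynomial bit length, independent of $w$, such that $\|\Delta w\|\le M\|(b,v)\|$. Enlarge it so that
$$\|\nabla\phi\|\le M,\qquad |\phi(w,1)|\le M\|(w,1)\|_\infty,\qquad \|G(\theta)-G(\theta')\|\le M\|\theta-\theta'\|_\infty$$
for all $w$ and all $\theta,\theta'\in[0,1]^\ell$. Set
$$\eta=\frac{\kappa\sigma}{8M^2},\qquad \gamma=\frac{\eta\sigma}{3M}.$$

Take the inner product of (12) with $\Delta w$, first for $(b,v)=(E,0)$, and then for $b=0$ and unit vectors $v$. This gives
$$M\|\nabla r\|\ge\|E\|-\eta^2M^2|\phi|,\qquad M\|\nabla r\|\ge\eta^2|\phi|\,\|G(\theta)\|.\tag{14}$$
If $\|E\|\ge\eta|\phi|$, the first bound yields $M\|\nabla r\|\ge\frac12\|E\|\ge\frac13\|F\|$, and (2) holds.

Suppose now that $\|E\|<\eta|\phi|$. Normalize by setting $(\bar w,\bar s)=(w,1)/\|(w,1)\|_\infty$. Homogeneity and (4) give
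$$|e_i(\bar w,\bar s)|\le\eta M,\qquad |\min\{\bar x_i,\bar y_i\}|\le2\eta M\le\kappa.$$
Let $I_+=\{i:\bar x_i>\kappa\}$ and $I_-=\{i:\bar y_i>\kappa\}$. These sets are disjoint; let $I_0$ contain the remaining indices. All coordinates of $(\bar w,\bar s)$ are at least $-\kappa$, so one of them equals $1$. Thus $(\bar w,\bar s)$ satisfies the corresponding pattern system, without the optional inequality, with errors at most $\kappa$.

By Lemma 9(ii), this system is solvable. Let $\theta^*$ equal $1$ on $I_+$, $0$ on $I_-$, and $\theta$ on $I_0$. Regularity of the circuit and Lemma 9(i) give $\|G(\theta^*)\|\ge\sigma$.

For $i\in I_+$ we have $d_i\le|\bar y_i|/\bar x_i\le2\eta M/\kappa$, and hence $1-\theta_i\le4\eta M/\kappa$. The symmetric bound holds on $I_-$. Therefore
$$\|G(\theta)\|\ge\sigma-\frac{4\eta M^2}{\kappa}=\frac\sigma2.$$
Since $\|F\|\le\sqrt2\,\eta|\phi|$, the second bound in (14) proves (2).

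Finally, consider a solution and matrices $D,\bar D$ as in Definition 1. The resulting $\theta$ is admissible, so $G(\theta)\ne0$. Forward substitution shows that $J$ is onto, and (13) shows that $\nabla\phi$ does not vanish on $\ker J$. Hence $Q$ has full row rank. □

We can now prove the main result.

**Theorem 11.** *Given rational $A,B,q$ and $\gamma>0$, with the promise that (2) holds, finding a solution of (1) is CLS-complete. It remains CLS-complete when $m=n-3$ and all solutions are regular.*

**Proof.** Hardness follows from Theorem 8 and Lemma 10.

For membership, choose a positive rational $\rho\ge2\|q\|/\gamma$ of polynomial bit length. A $\nu$-KKT point of $r$ on $[-\rho,\rho]^{2n}$ is a point of this box satisfying, for all $i$,
$$w_i>-\rho\ \Rightarrow\ \partial_ir\le\nu,\qquad\qquad w_i<\rho\ \Rightarrow\ \partial_ir\ge-\nu.$$
Both $r$ and $\nabla r$ can be approximated to any precision in polynomial time, and $\nabla r$ has a Lipschitz constant of polynomial bit length. Finding a $\nu$-KKT point, with $\nu$ in binary, is therefore in PPAD through the projected gradient map, and in PLS through local search on a fine grid. Hence it is in CLS [7].

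At such a point, $\rho|\partial_ir|+w_i\partial_ir\le2\rho\nu$ for every $i$. Homogeneity of $\psi$ gives $Qw=F+(q,0)$, so $w^T\nabla r\ge-\|q\|\,\|F\|$. Summing over $i$ and using (2), we obtain
$$\rho\gamma\|F\|\le\rho\|\nabla r\|\le\|q\|\,\|F\|+4n\rho\nu.$$
Thus $\|F\|\le8n\nu/\gamma$.

In each pair $(x_i,y_i)$, select a smaller variable. Consider the linear system consisting of $Ax-By=q$, $w\ge0$, and the equations setting the selected variables to zero. By (4), the computed point satisfies it with errors at most $16n\nu/\gamma$. As in Lemma 9(ii), a sufficiently small $\nu$ of polynomial bit length makes this system exactly solvable. Linear programming then returns a solution of (1). □

The same circuits give smooth problems in fixed dimension.

**Theorem 12.** *From an EOPL instance one can construct in polynomial time a rational $\sigma>0$ and the following continuously differentiable functions. Their values and gradients can be evaluated to any precision in polynomial time.*

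(a) *A coercive function $\Phi:\mathbb R^3\to\mathbb R_+$ with locally Lipschitz gradient and minimum value $0$, such that $\|\nabla\Phi\|^2\ge2\sigma^2\Phi$ everywhere. Every point with $\Phi\le\varepsilon^2/32$ yields a solution of the instance.*

(b) *A function $\tilde f:\mathbb R^4\to\mathbb R$ with bounded Lipschitz gradient, such that $\|\nabla\tilde f\|\ge\sigma$ everywhere. Every point with $|\tilde f+1|\le\frac12$ yields a solution of the instance.*

*Consequently, both approximation problems are CLS-hard.*

**Proof.** Take $\sigma$ and $\kappa$ valid in Lemma 9 for both $g$ and $f$. In both circuits, replace $z^+$ by the function that equals $(z+\kappa)^2/(4\kappa)$ for $|z|<\kappa$ and equals $z^+$ elsewhere. Call the results $\tilde g$ and $\tilde f$.

Their gradients are bounded and Lipschitz, with constants of polynomial bit length. Evaluation with polynomially many extra bits therefore gives any required precision. Each replacement introduces an error of at most $\kappa/4$. After decreasing $\kappa$, still with polynomial bit length, we have
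$$|\tilde g-g|\le\varepsilon/4,\qquad |\tilde f-f|\le\varepsilon/4.$$

At any point, the gradient of a smoothed circuit is $G(\theta)$, where $\theta_i$ is the derivative of the $i$th smoothed gate. Place gate $i$ in $I_+$, $I_-$ or $I_0$ according as $z_i\ge\kappa$, $z_i\le-\kappa$ or $|z_i|<\kappa$. Let $x_i$ be its smoothed output, and put $y_i=x_i-z_i$. Split the inputs into positive and negative parts and classify them by sign. This satisfies the pattern system with $s=1$ up to error $\kappa$.

For $\tilde f$, Lemma 9 and Theorem 8 now give $\|\nabla\tilde f\|\ge\sigma$. If $|\tilde f+1|\le\frac12$, then $f<0$. This proves (b).

At a point where $\tilde g\ge-\varepsilon/2$, include the optional inequality in the pattern system. Then $\theta$ is admissible at a point where $g\ge-\varepsilon/2$. Theorem 7(b) and Lemma 9(i) give $\|\nabla\tilde g\|\ge\sigma$. Hence
$$\Phi=\tfrac12\big((\tilde g+\varepsilon/2)^+\big)^2$$
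satisfies the inequality in (a). It is coercive because $g\ge Z-\varepsilon$. It therefore has a minimizer, where the inequality forces $\Phi=0$. Finally, $\Phi\le\varepsilon^2/32$ implies $\tilde g\le-\varepsilon/4$ and hence $g\le0$, so Theorem 7(a) applies. □

**Remark.** (1) Adding zero rows to $(A,B,q)$ does not change $r$. Without the regularity requirement, Theorem 11 therefore also holds for $m=n$ and for $m>n$.

(2) By Theorem 12(b), it is CLS-hard to solve approximately the nonlinear horizontal problem $\tilde f(x-y)=-1$, $x,y\in\mathbb R^4_+$, $x^Ty=0$. Its Jacobian pair $\{\nabla\tilde f^T,\nabla\tilde f^T\}$ satisfies (5) at every point.

## 5. Final remarks

We have determined the complexity of the generalized HLCP under a global PL inequality for its merit function. Unless every problem in CLS is solvable in polynomial time, no method solves all such instances in time polynomial in the input length. This includes smoothing and Gauss–Newton methods. The constant $\gamma$ in our instances is exponentially small. If $\gamma^{-1}$ and $\|[A,-B]\|$ are polynomially bounded, gradient descent followed by the rounding step in Theorem 11 is a polynomial algorithm.

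Our linear instances satisfy (2) for their given right-hand side. We do not claim that they satisfy (5), and we have not settled the complexity of (1) under that stronger matrix condition, whose square case is the P-matrix LCP. We also do not know whether Theorem 11 holds with regular solutions when $n-m$ is $1$ or $2$, or whether Theorem 12(a) holds in two variables.
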